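\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb,tabularx}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cl}{\underline{C}}
\newcommand{\Cu}{\overline{C}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Price of Adaptive Inference in Multi-score Regression Discontinuity Designs under Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
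\maketitle

\begin{abstract}
We determine how closely an honest one-sided confidence interval (CI) for the sharp regression discontinuity parameter can track an oracle that knows the Lipschitz constant, when the regression function is monotone in $d$ running variables. \cite{kk} intersect CIs directed at several Lipschitz constants and prove that the intersection is valid. We show that, when the candidate constants span a ratio $R\to\infty$, every such intersection loses asymptotically at least an explicit factor $\Lambda$ of order $(\log\log R)^{1/(d+2)}$. The smallest loss over all CIs is $(\kappa+o(1))\Lambda$, where $\kappa$ is an explicit function of the shape of the treatment boundary and is less than one whenever $d\ge2$. The loss stays bounded if and only if the boundary contains a positive and a negative coordinate half-axis. For rules with ``AND'' or ``OR'' conditions, this holds at every boundary point except the one where all cutoffs bind. We construct CIs that attain these bounds and, under Gaussian errors with known variances, have finite-sample coverage over all monotone functions.
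\end{abstract}

\newpage

\section{Introduction}

Honest inference in a regression discontinuity design (RDD) usually starts from a smoothness bound chosen by the researcher \citep{ak}. Monotonicity offers a way around this choice. If the regression function is increasing and units with low scores are treated, a lower confidence interval (CI) can be valid over all monotone functions and still be short when the true function has a small Lipschitz constant. \cite{kk} develop this idea for any number $d$ of running variables. Their main theorem on adaptation, Theorem 4.2, states that a calibrated intersection of CIs, each directed at one Lipschitz constant, has correct coverage. They measure its performance by the largest ratio of its excess length to that of an oracle, and evaluate this ratio numerically. Their theorem leaves open how large the ratio must be, and whether another CI can reduce it.

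We answer both questions. Suppose the candidate Lipschitz constants span a ratio $R\to\infty$. Every intersection CI, whatever its grid, then loses asymptotically at least an explicit factor $\Lambda$ of order $(\log\log R)^{1/(d+2)}$. The smallest loss among all CIs is $(\kappa+o(1))\Lambda$, where $\kappa$ is given in closed form and $\kappa<1$ whenever $d\ge2$. With two scores and equal variances, $\kappa\approx0.76$ when treatment depends on the average score (under the $\ell_1$ norm), and $\kappa\approx0.59$ at the corner of a rule with ``AND'' or ``OR'' conditions. At every other boundary point of such a rule, $\kappa=0$ and the loss is bounded. There, our CI improves on every intersection CI by a factor that diverges.

The gain comes from observations that the oracle discards. Under monotonicity alone, a treated unit supports a lower bound only if all of its scores are below those of the point of interest. Other treated units can nevertheless reveal that a bandwidth is too large. We use them to decide how the error probability is divided among bandwidths, and $\kappa$ measures how informative they are for this purpose.

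The closest lower bound is due to \cite{arm}, who shows that a $\log\log n$ factor is unavoidable when adapting to the H\"older exponent with one running variable; see also \cite{snoop}. Our results show that its multi-score analogue is true for some treatment rules and false for others. In multivariate monotone regression, the revised version of \cite{kkb} gives rates at interior and boundary points, and bounds the cost of intersecting $J$ CIs by a power of $\log J$. The bands of \cite{dms} adapt up to a logarithmic factor. \cite{cl} and, at interior points with $d=1$, \cite{clx} avoid such factors for the total length of a two-sided CI. In an RDD, however, the total length is driven by the endpoint that requires a smoothness bound, so those results do not give the oracle rate for the other endpoint.

Several of our tools are borrowed. Comparing estimators across bandwidths goes back to \cite{lep}, and \cite{clx} select a CI by comparing estimators whose biases have opposite signs. We split the data by adding and subtracting noise, as in \cite{tt}, \cite{ry} and \cite{fis}. Bonferroni weights learned on an independent split appear in \cite{rdv}, and aggregation over random splits in \cite{mmb}. The lower bounds average likelihood ratios, following \cite{ds} and \cite{arm}. Our contributions are the use of observations outside the two orthants, the resulting constant $\kappa$, and the characterization of when adaptation has a bounded cost.

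Section \ref{sec:set} gives the model and the criterion. Section \ref{sec:price} states the main result, and Section \ref{sec:ci} constructs the CI. Section \ref{sec:conc} discusses limitations, and Appendix \ref{app} contains the proofs.

\section{Setting}\label{sec:set}

The running variables $x_1,\dots,x_n$ lie in a hyperrectangle $\X\subset\R^d$ with $0$ in its interior. It is partitioned into a treatment region $\X_t$ and a control region $\X_c$, and
\[
y_i=f(x_i)+u_i,\qquad f=f_t\one_{\X_t}+f_c\one_{\X_c}.
\]
We identify $f$ with the pair $(f_t,f_c)$. The parameter of interest is $Lf:=f_t(0)-f_c(0)$. Inequalities between vectors are coordinatewise, $|B|$ is the volume of $B\subset\R^d$, and $z_p$ is the standard normal $p$-quantile.

\subsection{Function space and design}

Let $\|\cdot\|$ be a norm that is nondecreasing in the absolute value of each coordinate. The space $\F(C)$ consists of the pairs of coordinatewise nondecreasing functions on $\R^d$ with Lipschitz constant $C$. The space $\F(\infty)$ imposes monotonicity only.\footnote{\cite{kk} restrict $f_q$ on $\X_q$ only. For finite $C$, this gives the same model under Assumption \ref{a:rule}. Indeed, on $\X_t$ we have $f_t(x)-f_t(z)\le f_t(x)-f_t(x\wedge z)\le C\|(x-z)\vee0\|$, so $x\mapsto\inf_{z\in\X_t}\{f_t(z)+C\|(x-z)\vee0\|\}$ is a monotone Lipschitz extension. The control side is symmetric.} Put
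\[
\rho_t(x):=\|x\wedge0\|,\qquad \rho_c(x):=\|x\vee0\|.
\]
Both $-\rho_t$ and $\rho_c$ are nondecreasing with Lipschitz constant one. Comparing $x$ with $x\wedge0$ and $x\vee0$ shows that every $f\in\F(C')$ satisfies
\begin{equation}\label{env}
f_t(x)\ge f_t(0)-C'\rho_t(x),\qquad f_c(x)\le f_c(0)+C'\rho_c(x).
\end{equation}

\begin{assumption}\label{a:gauss}
The design is fixed, and the errors are independent with $u_i\sim N(0,\sigma_i^2)$ for known $\sigma_i>0$.
\end{assumption}

This is the assumption of \cite{kk}, and it is all that we need for coverage. To compare lengths we use two more.

\begin{assumption}\label{a:rule}
If $x\in\X_t$, $z\in\X$ and $z\le x$, then $z\in\X_t$. The origin lies in the closure of both regions, and near the origin each $\X_q$ coincides with a cone $\K_q$, not necessarily convex.
\end{assumption}

\begin{assumption}\label{a:design}
The $\sigma_i$ are bounded away from zero uniformly in $n$, and there are $\lambda_t,\lambda_c>0$ with the following property. For each $\eta>0$ there are $r,M>0$ such that, for all large $n$ and $q\in\{t,c\}$,
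\[
\Big|\sum_{x_i\in B\cap\X_q}\sigma_i^{-2}-n\lambda_q|B\cap\K_q|\Big|\le\eta\, n|B|
\]
for every half-open axis-parallel cube $B\subset[-r,r]^d$ with $n|B|\ge M\log n$.
\end{assumption}

When low scores lead to treatment, Assumption \ref{a:rule} covers all three types of rule listed in Appendix C of \cite{kk}: ``AND'' conditions, ``OR'' conditions and weighted averages. Assumption \ref{a:design} holds almost surely, by Bernstein's inequality and a union bound, for i.i.d.\ draws from a density $p$ that is continuous and positive at $0$, provided the conditional variance is bounded away from zero and has a limit $\sigma_q^2$ at $0$ within $\X_q$. In that case $\lambda_q=p(0)/\sigma_q^2$.

\subsection{Measuring adaptation}

Fix $\alpha\in(0,1/2)$ and $\beta\in(\alpha,1)$, and let $\delta:=z_{1-\alpha}+z_\beta$. Write $\LL_\alpha(C)$ for the set of endpoints $\hat c$, possibly randomized, such that $P_f(\hat c>Lf)\le\alpha$ for all $f\in\F(C)$. With $Q_{\beta,f}$ denoting the $\beta$-quantile under $f$, the oracle excess length is
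\[
\ell(C';C):=\inf_{\hat c\in\LL_\alpha(C)}\ \sup_{f\in\F(C')}Q_{\beta,f}(Lf-\hat c).
\]
For $0\le\Cl\le\Cu\le C\le\infty$, the loss of a CI and the price of adaptation are
\[
\Delta(\hat c):=\sup_{C'\in[\Cl,\Cu]}\frac{\sup_{f\in\F(C')}Q_{\beta,f}(Lf-\hat c)}{\ell(C';C)},\qquad
\Delta^*:=\inf_{\hat c\in\LL_\alpha(C)}\Delta(\hat c)\ \ge1.
\]
This is the criterion of \cite{kk}, with a quantile in place of the mean as in \cite{ak}. The choice $\beta=1/2$ gives the same oracle length as theirs. A change is needed once all CIs compete: adding a large constant with probability $\alpha/2$ to an endpoint in $\LL_{\alpha/2}(C)$ makes the mean of $Lf-\hat c$ arbitrarily negative.

The orders of the oracle bandwidth and length are
\[
h(C'):=(nC'^2)^{-1/(d+2)},\qquad b(C'):=C'h(C')=\{nh(C')^d\}^{-1/2},
\]
with $h(0)=\infty$. We allow $\Cl$, $\Cu$ and $C$ to vary with $n$.

\begin{assumption}\label{a:range}
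$R:=\Cu/\max\{\Cl,n^{-1/2}\}\to\infty$ and $nh(\Cu)^d/\log n\to\infty$.
\end{assumption}

A leading case is $\Cl=0$ with $\Cu$ fixed, for which $\log\log R\sim\log\log n$.

\section{Price of Adaptation}\label{sec:price}

\subsection{Shape of the treatment boundary}

Consider first $d=2$, with treatment if and only if $x_{(1)}<0$. An average over a square in the negative quadrant has nonpositive bias for $f_t(0)$, and the difficulty is to choose the size of the square. Comparing it with many smaller squares is a multiple testing problem, which produces the iterated logarithm. Now compare it instead with the strip $\{-h<x_{(1)}<0,\ x_{(2)}>0\}$. By \eqref{env}, the mean over the strip is at least $f_t(0)-O(C'h)$, as it is for a square of side $h$. But the strip contains many more observations, so it detects an excessive bias much more reliably.

In general, the number of observations available for such comparisons is governed by
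\[
V_q:=|\{x\in\K_q:\rho_q(x)\le1\}|,\qquad V_0:=|\{x\ge0:\|x\|\le1\}|.
\]
Let $e_1,\dots,e_d$ be the coordinate unit vectors.

\begin{lemma}\label{l:geom}
Under Assumption \ref{a:rule}, $\K_t\supset(-\infty,0)^d$, and one of the following holds.
\begin{enumerate}
\item[(a)] Some $e_v$ lies in $\partial\K_t$. Then $\K_t\supset\{x:x_{(v')}<0\text{ for all }v'\ne v\}$ and $V_t=\infty$.
\item[(b)] No $e_v$ lies in $\partial\K_t$. Then $V_t<\infty$, and there is a constant $K$ such that, for all small $h$, $x\in\X_t$ and $\rho_t(x)\le h$ imply $\|x\|\le Kh$.
\end{enumerate}
The same statements hold on the control side after the reflection $x\mapsto-x$.
\end{lemma}

With the convention $1/\infty=0$, define
\[
S:=\sum_{q\in\{t,c\}}(\lambda_qV_q)^{-\frac1{d+1}},\qquad S_0:=\sum_{q\in\{t,c\}}(\lambda_qV_0)^{-\frac1{d+1}},\qquad
\kappa:=\Big(\frac S{S_0}\Big)^{\frac{d+1}{d+2}}.
\]
By the lemma, $V_q\ge V_0$. If $d\ge2$, at least one of these inequalities is strict, because the mixed orthants have positive volume and $\rho_q\le\|\cdot\|$. Hence $\kappa<1$ for all $d\ge2$. Moreover, $\kappa=0$ if and only if the common boundary of the two cones contains some $e_v$ and some $-e_{v'}$.

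\subsection{Main result}

Call $\hat c$ \emph{outcome-monotone} if it is nondecreasing in every treated outcome and nonincreasing in every control outcome. The endpoint in Theorem 4.2 of \cite{kk} is a maximum of shifted differences of kernel averages with nonnegative weights. It is therefore outcome-monotone for every grid of Lipschitz constants and every fixed choice of critical values.

\begin{theorem}\label{t:main}
Suppose Assumptions \ref{a:gauss}--\ref{a:range} hold, and let
\[
\Lambda:=\Big(\frac{2\log\log R}{\delta^2}\Big)^{1/(d+2)}.
\]
\begin{enumerate}
\item[(i)] $\Delta^*=(\kappa+o(1))\Lambda$ as $n\to\infty$.
\item[(ii)] If $\kappa=0$, then $\Delta^*=O(1)$. If in addition $n\Cl^2\to\infty$ and $C/\Cu\to\infty$, then, for fixed $\beta$,
\[
\lim_{\alpha\to0}\ \limsup_{n\to\infty}\Delta^*=1.
\]
\item[(iii)] Whatever the value of $\kappa$, every sequence of outcome-monotone $\hat c\in\LL_\alpha(C)$ satisfies $\Delta(\hat c)\ge(1-o(1))\Lambda$.
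\end{enumerate}
The upper bounds in (i) and (ii) are attained by nonrandomized endpoints that belong to $\LL_\alpha(\infty)$ for every $n$.
\end{theorem}

Thus intersection CIs are asymptotically suboptimal in every multi-score design covered by the theorem. Table \ref{tab} gives the size of the gain. At the corner of an ``AND'' or ``OR'' rule, one volume is $V_0$ and the other is infinite. At any other boundary point, some cutoff does not bind, so the boundary contains the whole corresponding axis. For the average score with the $\ell_1$ norm, $V_t=V_c$ is half the volume of $\{\rho_t\le1,\rho_c\le1\}$. That volume is $\sum_k\binom dk/\{k!(d-k)!\}=\binom{2d}dV_0$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccc}
\hline
Treatment rule & $\kappa$ & $d=2$ & $d\to\infty$\\
\hline
Average score, $\ell_1$ norm & $\{\tfrac12\binom{2d}d\}^{-1/(d+2)}$ & 0.76 & $1/4$\\
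AND/OR, all cutoffs bind & $2^{-(d+1)/(d+2)}$ & 0.59 & $1/2$\\
AND/OR, any other point & 0 & 0 & 0\\
\hline
\end{tabular}
\caption{The constant $\kappa$ for $d\ge2$ and $\lambda_t=\lambda_c$}\label{tab}
\end{table}

\section{Optimally Adaptive One-sided CI}\label{sec:ci}

Fix $\eps\in(0,1/2)$ and a largest bandwidth $r\in(0,1]$. Let
\[
h_0:=\min\{r,\ h(\Cl)\log R\},\qquad h_j:=(1+\eps)^{-j}h_0,\qquad s_j:=(nh_j^d)^{-1/2}.
\]
Write $l(C')$ for the first $j\ge0$ with $h_j\le h(C')$, and put $N:=l(\Cu)$. The two sides share each bandwidth according to
\[
w_q^0:=\frac{(\lambda_qV_0)^{-1/(d+1)}}{S_0},\qquad
w_q^*:=\frac{(\lambda_qV_q)^{-1/(d+1)}}{S},\qquad
w_q:=(1-\eps)w_q^*+\frac\eps2,
\]
where we set $w_q^*=1/2$ if $S=0$. Each pair sums to one.

A pair of kernels $(\psi_t,\psi_c)$ defines the estimator
\[
\frac{\sum_{x_i\in\X_t}\psi_t(x_i)y_i/\sigma_i^2}{\sum_{x_i\in\X_t}\psi_t(x_i)/\sigma_i^2}
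-\frac{\sum_{x_i\in\X_c}\psi_c(x_i)y_i/\sigma_i^2}{\sum_{x_i\in\X_c}\psi_c(x_i)/\sigma_i^2}.
\]
We use two families. With $\mathcal O_t:=(-\infty,0]^d$ and $\mathcal O_c:=[0,\infty)^d$, they are
\begin{align*}
\Lh_j(y)&:\quad\psi_q(x)=\Big[1-\frac{\rho_q(x)}{w_q^0h_j}\Big]_+\one\{x\in\mathcal O_q\}, &&0\le j\le N,\\
\Wh_{j,k}(y)&:\quad\psi_q(x)=\Big[1-\frac{\rho_q(x)}{w_qh_k}\Big]_+\one\{\|x\|\le h_j\}, &&0\le j\le k\le N.
\end{align*}
If a denominator is zero we report the real line; the proofs show that this does not occur for large $n$.

The estimators $\Lh_j$ have nonpositive bias over $\F(\infty)$, and the CI is built from them. The estimators $\Wh_{j,k}$ generalize the strip averages of Section \ref{sec:price}. They may have a large positive bias, and they serve only to check whether $\Lh_j$ is too low. The check uses the thresholds
\[
\nu_m:=\sqrt{2(1+\eps)\log(1+m)},\qquad m=k-j.
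\]
Procedure 1 performs these checks on one copy of the data. It spends the error probability near the largest bandwidth that passes, and forms the CI on an independent copy. The last step removes the auxiliary randomness.

\begin{table}[ht]
\begin{tabularx}{\textwidth}{X}
\hline
\textbf{Procedure 1} \emph{Screened One-sided CI}.\\
\hline
\begin{minipage}[t]{\linewidth}
\begin{enumerate}
\item Let $\phi=\eps$ if $\kappa>0$ and $\phi=1/\eps$ if $\kappa=0$. Draw independent $\xi_i\sim N(0,\sigma_i^2)$, and set $y'=y+\phi\xi$ and $y''=y-\xi/\phi$.
\item For $0\le j\le N$, compute
\[
A_j=\max_{j\le k\le N}\frac{\Wh_{j,k}(y')-\Lh_j(y')-\nu_{k-j}\sd(\Wh_{j,k}(y'))}{s_k}.
\]
For each integer $a\ge1$, let $J(a)$ be the first $j$ with $A_j\le a$, or $N$ if there is none. Set $J(0)=N$.
\item Compute
\[
\tau_j=\frac\alpha8\sum_{a\ge0:\,J(a)\ge j}2^{-a-(J(a)-j)},\qquad
\tilde c=\max_{0\le j\le N}\big\{\Lh_j(y'')-z_{1-\tau_j}\sd(\Lh_j(y''))\big\}.
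\]
\item Report $[\hat c,\infty)$, where $\hat c=\inf\{x:P(\tilde c\le x\mid y)\ge1/2\}$.
\end{enumerate}
\end{minipage}\\
\\
\hline
\end{tabularx}
\end{table}

Define $\Gamma:=\frac12(d+1)(d+2)S^{d+1}$, and define $\Gamma_0$ in the same way from $S_0$. Then $\kappa=(\Gamma/\Gamma_0)^{1/(d+2)}$.

\begin{theorem}\label{t:ci}
Let $\hat c$ be given by Procedure 1.
\begin{enumerate}
\item[(i)] Under Assumption \ref{a:gauss}, $\hat c\in\LL_\alpha(\infty)$ for every design and all values of the tuning constants.
\item[(ii)] Under Assumptions \ref{a:gauss}--\ref{a:range}, for each $\eps$ there are $r$ and $K$, not depending on $\alpha$, with the following property. For all large $n$, all $C'\in[\max\{\Cl,n^{-1/2}\},\Cu]$ and all $f\in\F(C')$,
\[
\frac{Lf-\hat c}{b(C')}\le(1+\eta_\eps)\big\{2\Gamma\log(1+l(C'))\big\}^{1/(d+2)}+K\sqrt{\log(1/\alpha)}+U,
\]
where $U\ge0$, $E_fU\le K$, and $\eta_\eps\to0$ as $\eps\to0$.
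\end{enumerate}
\end{theorem}

Part (ii) bounds the mean of $[Lf-\hat c]_+$ as well as the quantiles. When $\kappa=0$, its first term vanishes.

\begin{remark}[H\"older exponents]
When $\kappa=0$, the proof of part (ii) uses only monotonicity and the bound $|f_q(x)-f_q(0)|\le s_l$ for $\|x\|\le h_l$. It gives $E_f[Lf-\hat c]_+=O(s_l)$ for any $l\le N$ with this property. Taking $\Cl=0$ and $\Cu=n^{1/d}/(\log n)^3$, one CI therefore attains the rate $n^{-\gamma/(2\gamma+d)}$ for every H\"older exponent $\gamma\in(0,1]$. With one running variable this is impossible \citep{arm}.
\end{remark}

The leading term in part (ii) is free of $\alpha$, so a small part of the error probability suffices for optimal adaptation. The rest can be spent on the minimax affine CI of \citet[Theorem 3.1]{kk}, which builds on \cite{don}.

\begin{cor}\label{c:two}
Suppose Assumptions \ref{a:gauss}--\ref{a:range} hold with $C<\infty$, and let $\eta>0$. There is a two-sided CI with coverage at least $1-\alpha$ over $\F(C)$ whose length never exceeds $1+\eta$ times that of the minimax affine CI, and whose lower endpoint has $\Delta\le(\kappa+o(1))\Lambda$. If $\kappa=0$, it can be chosen to have $\Delta=O(1)$.
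\end{cor}

\section{Conclusion}\label{sec:conc}

We have found the first-order price of adapting a one-sided CI to the Lipschitz constant in a monotone RDD. With several running variables, the price depends on the treatment rule and is strictly below that of any intersection CI. At all but one boundary point of an ``AND'' or ``OR'' rule, it is bounded. Two questions remain.

\medskip
\noindent\textbf{Narrow ranges.} Our coverage result holds in finite samples, but the length comparisons are asymptotic and $\Lambda$ grows slowly. We have not optimized the lower-order terms. In their univariate simulations, \cite{kk} report losses below $1.07$, and we claim no improvement in such settings.

\medskip
\noindent\textbf{Partial monotonicity.} We assumed monotonicity in every running variable, which is what permits coverage without a smoothness bound. If some variables are unrestricted, the oracle depends on $C$ at first order, and a separate analysis is needed.

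\appendix
\section{Lemmas and Proofs}\label{app}

Assumptions \ref{a:gauss}--\ref{a:range} are in force unless a statement says otherwise. The following symbols may change from line to line. A constant $K$ may depend on $\eps$ and on the model, but not on $n$, $\alpha$, $C'$, $f$ or the bandwidth indices. A random variable $U$ is nonnegative with $E_fU\le K$. A number $\eta_\eps$ depends only on $\eps$ and $d$, and tends to zero with $\eps$. We write $\langle g,g'\rangle_n:=\sum_ig(x_i)g'(x_i)/\sigma_i^2$ and $\|g\|_n^2:=\langle g,g\rangle_n$. Lemma \ref{l:geom} is used throughout; its proof relies on no other result.

\subsection{Lemmas}

\begin{lemma}\label{l:sum}
Let $\psi$ be bounded, compactly supported and continuous almost everywhere, and let $\eta>0$. There is $r>0$ such that, for each fixed $K_0$ and all large $n$,
\[
\Big|\frac1{nh^d}\sum_{x_i\in\X_q}\frac{\psi(x_i/h)}{\sigma_i^2}-\lambda_q\int_{\K_q}\psi\Big|\le\eta
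\qquad\text{for all }h\in[h(\Cu)/K_0,\,r].
\]
\end{lemma}

\begin{proof}
Since $\psi$ is Riemann integrable, it lies between two step functions, built from finitely many fixed cubes, whose integrals are arbitrarily close. For small $r$ and large $n$, Assumption \ref{a:range} ensures that Assumption \ref{a:design} applies to the dilates of these cubes by $h$.
\end{proof}

We write $\simeq$ when Lemma \ref{l:sum} makes the ratio of the two sides arbitrarily close to one on such a range of $h$. Suppose $\rho\ge0$ is continuous and positively homogeneous, and the part of a cone where $\rho\le1$ is bounded with volume $V$. The part where $\rho\le x$ has volume $Vx^d$, so over this cone
\[
\int[1-\rho]_+=\frac V{d+1},\quad
\int[1-\rho]_+^2=\frac{2V}{(d+1)(d+2)},\quad
\int\rho[1-\rho]_+=\frac{dV}{(d+1)(d+2)}.
\]
Consider the average on side $q$ with kernel $[1-\rho_q/(wh)]_+$, taken over $\mathcal O_q$ (with $V=V_0$) or over all of $\X_q$ (with $V=V_q<\infty$). It satisfies
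\begin{equation}\label{mom}
\text{weighted mean of }\rho_q\simeq\frac{d}{d+2}\,wh,\qquad
\text{variance}\simeq\frac{2(d+1)}{(d+2)\,n\lambda_qV(wh)^d}.
\end{equation}
If $S>0$, substitution gives, with sums over the sides that have $V_q<\infty$,
\begin{equation}\label{id}
\sum_q\frac{2(d+1)}{(d+2)\lambda_qV_q(w_q^*)^d}=\frac{4\Gamma}{(d+2)^2},\qquad
\sum_q\frac{2\lambda_qV_q(w_q^*)^{d+2}}{(d+1)(d+2)}=\frac1\Gamma.
\end{equation}
The same identities hold with $(V_0,w^0,\Gamma_0)$ in place of $(V_q,w^*,\Gamma)$.

The lower bounds use two families of functions. Define
\[
f[b,C']:=(w_t^0b-C'\rho_t,\ \ C'\rho_c-w_c^0b),
\]
which lies in $\F(C')$ and has $Lf[b,C']=b$. For $H\ge0$ and $\bar w\in\{w^0,w^*\}$, define
\[
g[b,C',H,\bar w]:=\big([\bar w_tb-C'(\rho_t+H\rho_c)]_+,\ \ -[\bar w_cb-C'(\rho_c+H\rho_t)]_+\big).
\]
Let $V_t(H):=|\{x\in\K_t:\rho_t+H\rho_c\le1\}|$, and define $V_c(H)$ symmetrically. Then $V_q(0)=V_q$, $V_q(H)<\infty$ for $H>0$, and $V_q(H)\downarrow V_0$ as $H\to\infty$. For fixed $H$, provided the sum below is finite, Lemma \ref{l:sum} with $h=b/C'$ gives
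\begin{equation}\label{norm}
\|g[b,C',H,\bar w]\|_n^2\simeq\frac{nb^{d+2}}{C'^d}\sum_{q:\,\bar w_q>0}\frac{2\lambda_qV_q(H)\bar w_q^{d+2}}{(d+1)(d+2)}.
\end{equation}
Here and in \eqref{mom}, Lemma \ref{l:geom}(b) supplies the compact support when the kernel involves $\rho_q$ alone.

\begin{lemma}\label{l:oracle}
(a) There is $k_0>0$ such that $\ell(C';C)\ge k_0\,b(\max\{C',n^{-1/2}\})$ for all $C'\le\Cu$ and large $n$.

(b) For each $\eta\in(0,1)$ there is $M\ge1$ such that, for large $n$,
\[
\Big|\frac{\ell(C';C)}{(\Gamma_0\delta^2)^{1/(d+2)}b(C')}-1\Big|\le\eta
\qquad\text{whenever }Mn^{-1/2}\le C'\le\min\{\Cu,C/M\}.
\]
\end{lemma}

\begin{proof}
Write $b_0=(\Gamma_0\delta^2)^{1/(d+2)}b(C')$ and $h=b_0/C'$, so that $\delta\{\Gamma_0/(nh^d)\}^{1/2}=b_0$. Let $\Lh$ be defined as $\Lh_j$ with $h$ in place of $h_j$. Then $\Lh-z_{1-\alpha}\sd(\Lh)\in\LL_\alpha(\infty)$. The $\beta$-quantile of its excess length is $Lf-E_f\Lh+\delta\sd(\Lh)$. By \eqref{env}, \eqref{mom} and \eqref{id}, this is at most $(1+\eta)(\frac d{d+2}+\frac2{d+2})b_0$ over $\F(C')$ when $M$ is large. This proves the upper bound in (b).

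Now suppose $f^0\in\F(C)$, $f^1\in\F(C')$, $Lf^0=0$ and $\|f^1-f^0\|_n<\delta$. By the Neyman--Pearson lemma, every $\hat c\in\LL_\alpha(C)$ has $P_{f^1}(\hat c>0)<\beta$. Hence $\ell(C';C)\ge Lf^1$. For $H\ge1$, take $f^1=f[b,C']$ and
\[
f^0=f^1-g[b,C',H,w^0]=\big(\min\{f^1_t,HC'\rho_c\},\ \max\{f_c^1,-HC'\rho_t\}\big)\in\F(HC').
\]
For (b), let $b=(1-\eta)b_0$, choose $H$ large, and then choose $M\ge H$ large. Equations \eqref{id} and \eqref{norm} give $\|f^1-f^0\|_n<\delta$. For (a) with $C'\ge n^{-1/2}$, let $H=1$ and let $b$ be a small fixed multiple of $b(C')$. For $C'<n^{-1/2}$, take instead $f^0=0$ and the constant pair $f^1=(\frac12\delta n^{-1/2}\min_i\sigma_i,\ 0)$, and note that $b(n^{-1/2})=n^{-1/2}$.
\end{proof}

\begin{lemma}\label{l:est}
For each $\eps$ there is $r$ such that the following hold for large $n$, $0\le j\le k\le N$ and $f\in\F(C')$. Write $\mu_j=E_f\Lh_j$ and $\Wh_{j,k}=\Wh_{j,k}(y')$.
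\begin{enumerate}
\item[(a)] $Lf-\mu_j\le\min\{1,(1+\eps)\frac d{d+2}\}C'h_j$ and $\sd(\Lh_j(y))\le(1+\eps)\frac2{d+2}\sqrt{\Gamma_0}\,s_j$.
\item[(b)] $\sd(\Wh_{j,k})\le Ks_k$ and $E_f\max_{j\le k}|\Wh_{j,k}-E_f\Wh_{j,k}|\le Ks_k$.
\item[(c)] We have
\[
Lf-E_f\Wh_{j,k}+\nu_{k-j}\sd(\Wh_{j,k})\le(1+\eta_\eps)\max\big\{C'h_k,\ \sqrt{2\Gamma\log(1+k)}\,s_k\big\}+Ks_k.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For large $n$, all bandwidths $h_j$ lie in $[h(\Cu)/2,r]$. We apply Lemma \ref{l:sum} to finitely many functions only, so one value of $r$ suffices. Part (a) follows from \eqref{env}, \eqref{mom} and \eqref{id}. For the other parts, put $m=k-j$ and consider separately the two averages that form $\Wh_{j,k}$. By \eqref{env}, side $q$ always contributes at most $C'w_qh_k$ to $Lf-E_f\Wh_{j,k}$.

Suppose $V_q<\infty$. By Lemma \ref{l:geom}(b), there is $m_0$ such that the truncation $\|x\|\le h_j$ has no effect when $m\ge m_0$. As a function of $x/h_k$, the kernel is thus one of $m_0+1$ fixed functions, each with positive integral over $\K_q$. For fixed $k$, there are therefore at most $m_0+1$ distinct averages, and each has standard deviation at most $Ks_k$.

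Suppose $V_q=\infty$, say for $q=t$, and take $v$ from Lemma \ref{l:geom}(a). For a small fixed $\theta>0$, the box
\[
\{x:\ 0\le x_{(v)}<\theta h_j,\ \ -\theta h_k\le x_{(v')}<0\text{ for }v'\ne v\}
\]
lies in $\X_t$, and the kernel is at least $1/2$ on it. The box contains $\lfloor(1+\eps)^m\rfloor$ disjoint cubes of side $\theta h_k$. By Assumption \ref{a:design}, the denominator of the average is at least $K^{-1}nh_k^d(1+\eps)^m$. Since the kernel is at most one, the variance is at most $1+\phi^2$ divided by this denominator. The standard deviation is therefore at most $K(1+\eps)^{-m/2}s_k$.

Summing the standard deviations of the distinct averages gives (b). For (c), a side with infinite volume contributes at most $Ks_k$ to $\nu_m\sd(\Wh_{j,k})$, because $\nu_m(1+\eps)^{-m/2}$ is bounded. Hence, if $S=0$ or $m<m_0$, the left side of (c) is at most $C'h_k+Ks_k$.

In the remaining case, $S>0$ and $m\ge m_0$. Then $\phi=\eps$ and $w_q\ge(1-\eps)w_q^*$, and a side with infinite volume has $w_q=\eps/2$. By \eqref{mom} and \eqref{id}, the left side of (c) is at most
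\[
(1+\eta_\eps)\Big\{\frac d{d+2}C'h_k+\frac2{d+2}\sqrt{2\Gamma\log(1+m)}\,s_k\Big\}+Ks_k.
\]
Since $m\le k$, (c) follows.
\end{proof}

\begin{lemma}\label{l:mix}
Let $G=G_n\to\infty$. Suppose $g_1,\dots,g_G$ satisfy $\max_j\|g_j\|_n^2\le2\theta\log G$ for a fixed $\theta<1$, and $\max_{j\ne k}|\langle g_j,g_k\rangle_n|\to0$. Then, uniformly over functions $f^0$ and endpoints $\hat c$,
\[
\min_{j\le G}P_{f^0+g_j}(\hat c>0)\le P_{f^0}(\hat c>0)+o(1).
\]
\end{lemma}

\begin{proof}
Let $T_j$ be the likelihood ratio of $f^0+g_j$ to $f^0$. With $x=(\log G)^{1/4}$, put
\[
\tilde T_j=T_j\one\{\log T_j\le\|g_j\|_n^2/2+x\|g_j\|_n\}.
\]
Expectations are under $f^0$, and $\Phi$ is the standard normal distribution function. A change of measure gives $\Phi(x)\le E\tilde T_j\le1$. Also $\tilde T_j\le G^{\theta+o(1)}$, and $E\tilde T_j\tilde T_k\le\exp\langle g_j,g_k\rangle_n$. The average of the $\tilde T_j$ thus has mean $1-o(1)$ and second moment at most $G^{\theta-1+o(1)}+1+o(1)$. It converges to one in $L^2$. Since $E|T_j-\tilde T_j|\le1-\Phi(x)$, the average of the $T_j$ converges to one in $L^1$. This bounds the average of the $G$ probabilities, and hence their minimum.
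\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Lemma \ref{l:geom}]
By scaling, $\K_t$ contains every point below any of its points, and so does its closure $\overline\K_t$. It follows that a point strictly below a point of $\overline\K_t$ in every coordinate lies in $\K_t$. Applied to $0$, this gives $\K_t\supset(-\infty,0)^d$. By symmetry $e_v\in\overline\K_c$, so $e_v\in\partial\K_t$ if and only if $e_v\in\overline\K_t$.

In case (a), apply the same observation to large multiples of $e_v$. This gives the inclusion. The set defining $V_t$ then contains an infinite tube in the direction $e_v$.

In case (b), $\overline\K_t$ contains no nonzero $x\ge0$, since such a point lies above a positive multiple of some $e_v$. Thus $\rho_t>0$ on the compact set $\{x\in\overline\K_t:\|x\|=1\}$, and $\|x\|\le K\rho_t(x)$ on $\K_t$. Let $\X_t$ agree with $\K_t$ on $\{\|x\|\le r_0\}$. Suppose $x\in\X_t$ has $\rho_t(x)\le h$ and $\|x\|>r_0$. Shrinking its positive coordinates produces a point of $\X_t$ with norm $r_0$ and the same value of $\rho_t$. This is impossible for small $h$, which proves (b).
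\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ci}]
(i) The vectors $y'$ and $y''$ are jointly Gaussian and uncorrelated, so they are independent. Both have the same mean as $y$. The levels $\tau_j$ depend only on $y'$, and $\sum_j\tau_j\le\alpha/2$. Monotonicity gives $\mu_j\le Lf$. A union bound conditional on $y'$ therefore yields $P_f(\tilde c>Lf)\le\alpha/2$. If $\hat c>Lf$, then $P(\tilde c>Lf\mid y)>1/2$. By Markov's inequality, this has probability at most $\alpha$.

(ii) Since $P(\tilde c\le\hat c\mid y)\ge1/2$, any bound $Lf-\tilde c\le D+bU$ with nonrandom $D$ and $b>0$ implies $Lf-\hat c\le D+2bE[U\mid y]$. It is thus enough to bound $Lf-\tilde c$. Put $\zeta=\sqrt{2\log(1/\alpha)}$. From $z_{1-\tau}\le\sqrt{2\log(1/\tau)}$, we get
\begin{equation}\label{crit}
0\le z_{1-\tau_j}\le\zeta+3+a+J(a)-j\qquad\text{whenever }j\le J(a).
\end{equation}
Write $b=b(C')$ and $l=l(C')$. Since $h(C')\le1$, we have $h_0\ge rh(C')$, and so
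\[
C'h_l\le b\le s_l\le Kb.
\]
The $s_j$ grow geometrically. Hence, by Lemma \ref{l:est}(a),
\[
U_1:=\sum_{j\le l}\big(|\Lh_j(y')-\mu_j|+|\Lh_j(y'')-\mu_j|\big)\quad\text{satisfies}\quad E_fU_1\le Kb.
\]

\emph{Step 1: the index $l$ passes the check at a small value of $a$.} For $k\ge l$, both $\Wh_{l,k}$ and $\Lh_l$ use only points with $\|x\|\le h_l$. Their means differ by at most $4C'h_l\le4s_k$. Therefore
\[
A_l\le4+\frac{U_1}{s_l}+\sum_{k=l}^N\frac{[\Wh_{l,k}-E_f\Wh_{l,k}-\nu_{k-l}\sd(\Wh_{l,k})]_+}{s_k}.
\]
For standard normal $Z$, we have $E[Z-\nu_m]_+\le e^{-\nu_m^2/2}=(1+m)^{-1-\eps}$, which is summable. By Lemma \ref{l:est}(b), $\hat a:=\max\{1,\lceil A_l\rceil\}$ has $E_f\hat a\le K$. Let $J=J(\hat a)$. Then $J\le l$ and $A_J\le\hat a$.

\emph{Step 2: the bias at $J$ is small.} Let
\[
\theta=\max\big\{1,\ (2\Gamma\log(1+l))^{1/(d+2)}\big\},
\]
and let $k\le l$ be the first index with $h_k\le\theta h(C')$. Then $C'h_k\le\theta b$. We also have
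\[
\sqrt{2\Gamma\log(1+k)}\,s_k\le(1+\eps)^{d/2}\theta b.
\]
Indeed, the left side is zero if $k=0$. Otherwise, $s_k\le(1+\eps)^{d/2}\theta^{-d/2}b$ and the square root is at most $\theta^{(d+2)/2}$.

If $J>k$, then $Lf-\mu_J\le C'h_k\le\theta b$. If $J\le k$, then $A_J\le\hat a$ implies
\[
\mu_J\ge\Lh_J(y')-U_1\ge\Wh_{J,k}-\nu_{k-J}\sd(\Wh_{J,k})-\hat as_k-U_1,
\]
where $\sd(\Wh_{J,k})$ means $\sd(\Wh_{j,k})$ evaluated at $j=J$. The index $k$ is nonrandom and $s_k\le Kb$, so Lemma \ref{l:est}(b) and (c) apply. In both cases,
\begin{equation}\label{bias}
Lf-\mu_J\le b\{(1+\eta_\eps)\theta+U\}.
\end{equation}

\emph{Step 3.} Keep only the term $j=J$ in the maximum that defines $\tilde c$. By \eqref{crit} and Lemma \ref{l:est}(a),
\[
Lf-\tilde c\le Lf-\mu_J+U_1+(\zeta+3+\hat a)Ks_l.
\]
Combining this with \eqref{bias} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
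\emph{Upper bounds.} Use Procedure 1, and note that $Q_{\beta,f}(U)\le K/(1-\beta)$. For $C'<n^{-1/2}$, we apply Theorem \ref{t:ci}(ii) to the larger space $\F(n^{-1/2})$. If $\kappa=0$, then $\Gamma=0$, and that theorem with Lemma \ref{l:oracle}(a) gives $\Delta(\hat c)=O(1)$.

If $\kappa>0$, take $M$ from Lemma \ref{l:oracle}(b) with $\eta=\eps$, and consider three ranges of $C'$. For $C'<Mn^{-1/2}$, the index $l(\max\{C',n^{-1/2}\})$ is bounded. The ratio to the oracle is then $O(1)$ by Lemma \ref{l:oracle}(a). For $C'>\Cu/M$, keep the term $j=N$ in $\tilde c$ and use \eqref{crit} with $a=0$. This gives $Lf-\tilde c\le b(\Cu)(K\zeta+U)$, and the ratio is again $O(1)$.

For the remaining $C'$, note that $h_0/h(\Cu)\le R^{2/(d+2)}\log R$, so $l(C')\le N\le K\log R$. By Theorem \ref{t:ci}(ii) and Lemma \ref{l:oracle}(b), the ratio is at most
\[
(1+\eta_\eps)\Big(\frac{2\Gamma\log\log R}{\Gamma_0\delta^2}\Big)^{1/(d+2)}+O(1)=(1+\eta_\eps)\kappa\Lambda+O(1).
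\]
Letting $\eps$ tend to zero slowly enough with $n$ gives the upper bound in (i).

\emph{The limit in (ii).} We keep the notation of the preceding proof. Here $\theta=1$ and $\sd(\Lh_j(y''))=\sqrt{1+\eps^2}\,\sd(\Lh_j(y))$. Take $\alpha$ so small that $\zeta\ge2$ and $\theta_0:=(\Gamma_0\zeta^2)^{1/(d+2)}\ge1$. Let $p\le l$ be the first index with $h_p\le\theta_0h(C')$. Since $h_0/h(\Cl)\to\infty$, we have $p\ge1$ for large $n$. Consequently,
\[
C'h_p\le\theta_0b,\qquad \zeta\sqrt{\Gamma_0}\,s_p\le(1+\eps)^{d/2}\theta_0b,\qquad l-p\le K\log\zeta.
\]
Keep the term $j=\min\{p,J\}$ in $\tilde c$. By Lemma \ref{l:est}(a) if $j=p$, and by \eqref{bias} if $j=J$,
\[
Lf-\mu_j\le(1+\eps)\tfrac d{d+2}\theta_0b+bU.
\]
Since $J-j\le l-p$ and $s_j\le s_p\le Kb$, \eqref{crit} and Lemma \ref{l:est}(a) give
\[
z_{1-\tau_j}\sd(\Lh_j(y''))\le(1+\eta_\eps)\tfrac2{d+2}\theta_0b+b(K\log\zeta+U).
\]
Adding these bounds and $U_1$, we obtain $Lf-\tilde c\le b\{(1+\eta_\eps)\theta_0+K\log\zeta+U\}$. Lemma \ref{l:oracle}(b) now applies on all of $[\Cl,\Cu]$, so
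\[
\limsup_{n\to\infty}\Delta^*\le\frac{(1+\eta_\eps)\theta_0+K\log\zeta+K/(1-\beta)}{(\Gamma_0\delta^2)^{1/(d+2)}}.
\]
As $\alpha\to0$, we have $\zeta/\delta\to1$ and the right side tends to $1+\eta_\eps$. Since $\eps$ is arbitrary and $\Delta^*\ge1$, the limit equals one.

\emph{Lower bound in (i).} We may assume $\kappa>0$. Fix $\vartheta\in(0,1)$, let $G=\lfloor\log R/(3\log\log R)\rfloor$, and for $1\le j\le G$ set
\[
C_j=R^{-2/3}\Cu(\log R)^j,\qquad b_j=(2\vartheta\Gamma\log G)^{1/(d+2)}b(C_j),\qquad g_j=g[b_j,C_j,0,w^*].
\]
Then $\log G\sim\log\log R$ and
\[
R^{1/3}\max\{\Cl,n^{-1/2}\}\le C_j\le R^{-1/3}\Cu.
\]
The bandwidths $b_j/C_j$ eventually exceed $h(\Cu)$, and they tend to zero uniformly in $j$. We have $g_j\in\F(C_j)$ and $Lg_j=b_j$, and $g_j$ vanishes on a side with infinite volume. By \eqref{id} and \eqref{norm}, $\|g_j\|_n^2=(2\vartheta+o(1))\log G$ uniformly in $j$. For $j<k$, we have $|g_j|\le b_j$, so Lemma \ref{l:sum} gives
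\begin{equation}\label{cross}
0\le\langle g_j,g_k\rangle_n\le Kb_jb_k\,n\Big(\frac{b_k}{C_k}\Big)^d\le K\frac{b_j}{b_k}\log G\le\frac{K\log G}{(\log R)^{d/(d+2)}}\to0.
\end{equation}

Apply Lemma \ref{l:mix} with $f^0=0$. For large $n$, every $\hat c\in\LL_\alpha(C)$ has $P_{g_j}(\hat c>0)<\beta$ for some $j$. For this $j$, $Q_{\beta,g_j}(Lg_j-\hat c)\ge b_j$. Lemma \ref{l:oracle}(b) then yields
\[
\Delta(\hat c)\ge\frac{b_j}{\ell(C_j;C)}\ge(1-o(1))\,\vartheta^{1/(d+2)}\kappa\Lambda.
\]
Letting $\vartheta\uparrow1$ completes the proof of (i).

\emph{Part (iii).} Keep $G$ and $C_j$, define $b_j$ with $\Gamma_0$ in place of $\Gamma$, and set
\[
f^0=(\Cu\rho_c,\,-\Cu\rho_t),\qquad f^j=f[b_j,C_j],\qquad g_j=g[b_j,C_j,\Cu/C_j,w^0].
\]
Then $f^0\in\F(C)$ and $Lf^0=0$. Since $\Cu/C_j\ge R^{1/3}$, for each fixed $H$ we eventually have $|g_j|\le|g[b_j,C_j,H,w^0]|$ for all $j$. Equations \eqref{id} and \eqref{norm}, with $H\to\infty$, give $\max_j\|g_j\|_n^2\le(2\vartheta+o(1))\log G$. The bound \eqref{cross} holds as before.

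The function $f^0+g_j$ equals $\max\{f^0_t,f^j_t\}$ on $\X_t$ and $\min\{f^0_c,f^j_c\}$ on $\X_c$. For an outcome-monotone $\hat c$, it follows that
\[
P_{f^j}(\hat c>0)\le P_{f^0+g_j}(\hat c>0).
\]
By Lemma \ref{l:mix}, the right side is below $\beta$ for some $j$ when $n$ is large. Since $f^j\in\F(C_j)$ and $Lf^j=b_j$, we get $\Delta(\hat c)\ge(1-o(1))\vartheta^{1/(d+2)}\Lambda$. Let $\vartheta\uparrow1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:two}]
Let $\mathrm{cv}_\alpha(x)$ be the $(1-\alpha)$-quantile of $|N(x,1)|$. The half-length of the minimax affine CI is $\mathrm{cv}_\alpha(x)$ standard deviations, where $x\ge0$ is the ratio of worst-case bias to standard deviation. The critical value is positive and continuous in $(\alpha,x)$, and it lies between $x+z_{1-\alpha}$ and $x+z_{1-\alpha/2}$. Hence there is a fixed $\alpha'\in(0,\alpha)$ with $\mathrm{cv}_{\alpha-\alpha'}(x)\le(1+\eta)\mathrm{cv}_\alpha(x)$ for all $x\ge0$.

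Use $\mathrm{cv}_{\alpha-\alpha'}$ in the affine CI, and intersect the result with the CI from Procedure 1 at level $\alpha'$. Coverage follows from a union bound, and intersecting cannot increase the length or reduce the lower endpoint. Replacing $\alpha$ by $\alpha'$ in Procedure 1 changes only the $O(1)$ terms in the upper bounds above, which gives the claims about $\Delta$.
\end{proof}

\end{document}
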